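# Sparse Envelopes: The Optimal Test-Time Scaling Law for Training-Free RL Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free alignment tries to sample the optimal policy of KL-regularized reinforcement learning (RL) by querying a frozen language model and a reward. We determine its worst-case query cost for every reward, and for every finite class of black-box rewards. The answer is the number of partially masked strings needed to bound the exponentiated reward tightly from above. A rejection sampler attains this number, and no adaptive algorithm improves on it by more than a polynomial factor. The result holds at every level of RL regret, and covers both autoregressive models (ARMs) and diffusion language models (DLMs) with inverse-polynomial logit precision. For a DLM, the cost of enforcing a verifier is the size of its smallest DNF formula. On a token-matching reward for which ARMs need $B^{1-o(1)}$ queries, DLMs need $B^{0.1303\ldots+o(1)}$. Finally, exploiting an unknown envelope of size $s$ that suits only the given DLM costs $\exp(\Theta(\sqrt{n\log s}))$ queries at length $n$.

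## 1 Introduction

RL post-training aligns a language model by trading reward against KL divergence from a reference model $p$. The optimum is the tilted law $p^\star\propto p\,e^{r/\lambda}$. Li et al. (2026) asked whether this law can be sampled at inference time with no training. Their method, Energy-Guided Test-Time Scaling (ETS), treats ARMs and DLMs as instances of masked language modeling (MLM), and reweights intermediate states by Monte Carlo rollouts.

Their analysis leaves the real cost open. Its constants grow exponentially in $1/\lambda$ for every reward. It is the same for ARMs and DLMs. It also worsens with the number of guidance steps, so it does not say whether guidance is needed. We therefore ask: *for a given reward, how close to the RL optimum can any training-free method get with $Q$ queries?*

We show that this is a question of sparse approximation. An *envelope* is a nonnegative combination of masked states that lies above $e^{r/\lambda}$. Let $\rho(s)$ be the smallest factor by which a random $s$-term envelope overshoots in expectation. Up to a polynomial rescaling of $Q$, the best regret that can be guaranteed over all reference models is

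$$\lambda\log\frac{\rho(Q)}{Q},$$

until this expression falls to order $\lambda$ (Theorem 1). The main step is the converse, which extracts an envelope from the queries of an arbitrary successful sampler.

Three consequences follow. First, for a known reward, rejection sampling from states chosen in advance is minimax optimal up to polynomial factors. Guidance steps, particles, tree search and remasking can gain no more than those factors. Second, the cost of a particular reward can be computed without reasoning about algorithms. We do this for all rewards under ARMs, and for all hard verifiers and a token-matching reward under DLMs. Third, the two model families are exponentially far apart (Theorem 2). We also go beyond the worst case, and determine the price of adapting to an easy DLM (Theorem 3).

## 2 Related Work

**Reinforcement Learning and Coverage.** When only complete responses can be sampled, the cost of reaching a target law is governed by how well the reference model covers it (Block & Polyanskiy, 2023; Huang et al., 2025; Foster et al., 2025). Access to chosen prefixes can help exponentially (Rege, 2026). Exponential lower bounds with prefix access are known for specially built families of tasks (Botta et al., 2025; Zhu & Lu, 2026). Our lower bound applies to each given reward and comes with a matching algorithm.

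**Test-Time Scaling.** Backtracking and particle methods are efficient when an accurate process reward model is supplied (Rohatgi et al., 2025; Zhu & Lu, 2026; Golowich et al., 2026). We assume no such model. The closest work is by Moitra, Risteski & Rohatgi (2026a;b), who ask which rewards are tractable for all Gaussian diffusion models. They prove hardness for a concave quadratic reward. They handle low-dimensional convex rewards by rejection sampling from a log-sum-exp envelope. For MLMs, we prove that small envelopes are necessary as well as sufficient. We know of no earlier characterization that covers all rewards.

**Envelopes and Certificates.** Our proposal step is that of Karp, Luby & Madras (1989). Adaptive envelopes for sequence models appear in Dymetman et al. (2012) and Parys et al. (2025). Nonnegative combinations of subcubes are known as conical juntas (Göös et al., 2016). Reading a certificate off the queries of a randomized algorithm is an idea from query complexity (Aaronson, 2008). Our treatment of unknown rewards adapts the extended teaching dimension and halving argument of Hegedüs (1995). The exponent in Theorem 3 resembles those in DNF learning (Bshouty, 1996). Its lower bound uses an oracle that gives a null answer whenever accuracy allows, as in Xun & Price (2026) and Chen & Wang (2026).

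## 3 Background

**Masked Language Modeling (MLM) Framework.** We fix the prompt and omit it. Responses lie in $\mathcal X=\mathcal V^n$, where $v=|\mathcal V|\ge2$. A *state* $z$ is a string with some positions masked. We identify it with its set of completions and write $\mathbf 1_z$ for the indicator. For a measure $p$, let $p(f)=\sum_xp(x)f(x)$ and $p(z)=p(\mathbf 1_z)$.

A *decoding scheme* declares a nonempty set of masked positions of each incomplete state to be *open*. Writing token $a$ at an open position $i$ gives the child $z^{i\to a}$. We only consider states reachable in this way from the fully masked state. For ARMs, the leftmost masked position is open, so states are prefixes. For DLMs, all masked positions are open. Block decoding lies in between.

A call to the network at $z$ returns a distribution $\pi_i(\cdot\mid z)$ for every open position $i$. The network is *$\eta$-accurate* for a full-support law $p$ if

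$$\left|\log\pi_i(a\mid z)-\log\frac{p(z^{i\to a})}{p(z)}\right|\le\eta\qquad\text{for all }z,i,a.$$

Let $\hat p(z)$ be the product of the network probabilities along a fixed path to $z$. A *rollout* from $z$ repeatedly samples the leftmost open position, and has law $\hat p(\cdot\mid z)$. Computing $\hat p(z)$ or drawing a rollout takes at most $n$ calls. For $x\in z$,

$$\frac{\hat p(z)}{p(z)},\quad\frac{\hat p(z)\,\hat p(x\mid z)}{p(x)}\ \in\ [e^{-n\eta},e^{n\eta}].\tag{1}$$

**RL Objective.** For a reward $r:\mathcal X\to\mathbb R$ and $\lambda>0$, let $J(q)=q(r)-\lambda D_{\rm KL}(q\,\|\,p)$. Write $w=e^{r/\lambda}$, $Z=p(w)$ and $B=e^{1/\lambda}$.

**Proposition 1** (see Rafailov et al., 2023). *The maximizer of $J$ is $p^\star=pw/Z$. The regret of a law $q$ is $J(p^\star)-J(q)=\lambda D_{\rm KL}(q\,\|\,p^\star)$.*

**Training-Free Samplers.** The weight $w$ belongs to a known finite class $\mathcal W$. A *known reward* is the case $|\mathcal W|=1$. An *instance* consists of a full-support law $p$, an $\eta$-accurate network for it, and some $w\in\mathcal W$. A *query* is a network call at any state or an evaluation of $w$ at any response. A *sampler* is any randomized adaptive algorithm that outputs a response, whose law we denote by $q$. We count queries and do not restrict other computation.

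Let $Q^\star(k)$ be the least query budget with which some sampler has regret at most $\lambda k$ on every instance. We also set

$$L=1+\lfloor\log_2|\mathcal W|\rfloor,\qquad\Lambda=\log(|\mathcal W|v^n),\qquad\Gamma_k=\frac{128\,(k+2)^2\,nv\Lambda}{\eta}.$$

These depend on the class only through the number of bits needed to name a reward.

## 4 Sample From an Envelope

In this section, we define the complexity measure, give a sampler that attains it, and show that the sampler is optimal. All proofs are in Appendix A.

### 4.1 Sparse Envelopes

An *$s$-term function* is a sum $g=\sum_jc_j\mathbf 1_{z_j}$ over at most $s$ states, with all $c_j>0$. All random functions below have finitely supported laws. For a known reward, define

$$\rho(s)=\inf\{\rho:\ \text{some random $s$-term }g\text{ has }g\ge w\text{ surely and }\mathbb Eg\le\rho w\}.\tag{2}$$

Inequalities between functions are pointwise. The reference model does not appear in (2).

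If the reward is unknown, an envelope must be justified by reward queries. Let $F:\mathcal X\to(0,\infty)$ be a guess for $w$, not necessarily in $\mathcal W$. A *certificate of size $s$ for $F$* is a set $T$ of at most $s$ responses together with an $s$-term function $g$, such that

$$g\ge w\quad\text{for every }w\in\mathcal W\text{ that agrees with }F\text{ on }T.$$

Define

$$\rho(s)=\sup_F\,\inf\{\rho:\ \text{some random certificate of size $s$ for $F$ has }\mathbb Eg\le\rho F\}.\tag{3}$$

For $\mathcal W=\{w\}$ this equals (2), since a guess $F\ne w$ is refuted by one point and then $g=0$ is allowed. The function $\rho$ is finite, nonincreasing and at least $1$. The *envelope complexity* at regret level $k\ge0$ is

$$S(k)=\min\{s\ge1:\ \rho(s)\le se^k\}.$$

Monotonicity gives, for $C\ge1$,

$$\rho(s)\le Cse^k\quad\Longrightarrow\quad S(k)\le\lceil C\rceil s.\tag{4}$$

### 4.2 Rejection Method

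The law proportional to $pg$ is a mixture of the conditional laws $p(\cdot\mid z_j)$. It can therefore be sampled by filling in $z_j$ and rolling out.

> **Algorithm 1** Envelope sampling.
>
> **Input:** Network, reward oracle, size $s$, number of trials $N$. **Output:** A response.
>
> 1. Among the members of $\mathcal W$ consistent with all reward queries so far, let $F(x)$ be a most frequent value at $x$.
> 2. Draw a certificate $(T,g)$ of size $s$ for $F$, from a law with $\mathbb Eg\le2\rho(s)F$. Query $w$ on $T$. If it differs from $F$ there, go to line 1.
> 3. Draw $x_1,\dots,x_{N+1}$ independently. For each, choose a term $j$ with probability proportional to $c_j\hat p(z_j)$, roll out from $z_j$, and query the reward.
> 4. For $i=1,\dots,N$, return $x_i$ with probability $w(x_i)/g(x_i)$.
> 5. If $w(x_{N+1})=F(x_{N+1})$, return $x_{N+1}$. Otherwise go to line 1.

**Proposition 2.** *For every $\eta\ge0$, Algorithm 1 makes at most $L(n+1)(s+N+1)$ queries, and its output law satisfies*

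$$q\le e^{2n\eta}\left(1+\frac{L\rho(s)}{N}\right)p^\star .$$

For a known reward there are no restarts. The states are chosen before the model is queried, and all rollouts run in one batch.

### 4.3 Optimality Analysis

Every sampler implicitly contains an envelope. To see why, add just enough reference mass at one response $x$ to make it dominate the target. A correct sampler must notice this change. It can only do so at a state that contains $x$ and has small probability. The states it inspects, weighted by their inverse probabilities, must therefore dominate a fixed multiple of $w$.

**Proposition 3.** *Let $0<\eta\le1$. Suppose a sampler has regret at most $\lambda k$ on every instance. Alternatively, let $k=0$ and suppose it has total variation error at most $1/3$ on every instance.*

*Fix a guess $F$ and a full-support law $p$. Assume that the sampler makes at most $Q\ge1$ queries whenever its network is $\eta$-accurate for $p$ and its reward queries are answered by $F$. Then $F$ has a certificate $(T,g)$ of size $s=\lfloor\Gamma_kQ\rfloor$ with*

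$$p(g)\le se^k\,p(F).$$

This certificate depends on $p$. A separation argument removes the dependence and gives our main result.

**Theorem 1.** *For every decoding scheme, finite class $\mathcal W$, regret level $k>0$ and accuracy $0<\eta\le\min\{k,1\}/(4n)$,*

$$\frac{S(k)}{2\Gamma_k}\ \le\ Q^\star(k)\ \le\ \frac{18\,nL^2}{\min\{k,1\}}\,S(k).$$

*For $0<\epsilon\le1/3$ and $0<\eta\le\epsilon/(4n)$, the least budget that guarantees total variation error $\epsilon$ lies between $S(0)/(2\Gamma_0)$ and $18nL^2S(0)/\epsilon$. The lower bounds hold for all $0<\eta\le1$, and the upper bounds also hold for $\eta=0$.*

In particular, let $v$, $1/\eta$ and $\log|\mathcal W|$ be polynomial in $n$. Then the RL optimum can be sampled with polynomially many queries if and only if $S(0)$ is polynomial.

**Remark 1.** For ARMs the characterization also holds with exact logits. A $(1/n)$-accurate network for $p$ is an exact network for its own law $\hat p$, and $\hat p^\star\le e^2p^\star$ by (1). A sampler with regret $\lambda k$ on exact networks thus has regret at most $\lambda(k+2)$ on $(1/n)$-accurate ones. Since $S(k)\le8S(k+2)$ by (4), it needs $S(k)/(16\Gamma_{k+2})$ queries, with $\Gamma_{k+2}$ evaluated at $\eta=1/n$.

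**Remark 2.** The familiar black-box barrier is a special case. Let the class consist of the binary rewards that accept exactly one response, and take $F\equiv1$. Every certificate has $g\ge B$ outside $T$, so $\rho(s)\ge B(1-s/v^n)$. Hence $S(k)\ge\frac12\min\{v^n,Be^{-k}\}$.

## 5 Explicit Scaling Laws

In this section and the next, the reward is known. The lower bounds then also apply to methods that treat it as a black box.

### 5.1 Verifiable Rewards

For a nonempty $A\subseteq\mathcal X$, let $\operatorname{cov}(A)$ be the least number of states whose union is $A$. For DLMs, this is the least number of terms in a DNF formula for $A$ with literals "$x_i=a$".

**Proposition 4.** *Let $r=\mathbf 1_A$. For every decoding scheme, $S(k)\le\operatorname{cov}(A)+1$. If $B>2e^kv^{3n}$, then also $S(k)\ge\operatorname{cov}(A)$.*

Thus a DLM can be conditioned on a verifier with polynomially many queries exactly when the verifier has a polynomial-size DNF. Karp–Luby sampling from a smallest DNF is optimal for every verifier, up to polynomial factors.

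**Remark 3.** For DLMs, the condition $\eta>0$ cannot be dropped. Let $v=2$, let $n$ be even, and let $A=\{x:|x|\ne n/2\}$, where $|x|$ is the Hamming weight. A state inside $A$ that contains a string of weight $n/2-1$ must fix all zeros of that string. So $\operatorname{cov}(A)\ge\binom n{n/2-1}$. However, $g=1+B(|x|-n/2)^2$ satisfies $w\le g\le n^2w$, and is a *signed* combination of $O(n^2)$ states. With infinitely precise and perfectly consistent logits, one can compute every $p(g\mathbf 1_z)$, sample from $pg$ token by token, and reject. Theorem 1 shows that such gains from cancellation disappear under inverse-polynomial logit error.

### 5.2 Scaling for ARMs

Let $U_r(\Delta)$ be the number of prefixes $z$ with $\max_zr-\min_zr>\Delta$. Set

$$H(k)=\inf_{\Delta\ge0}\max\{1,\ U_r(\Delta),\ e^{\Delta/\lambda-k}\}.$$

**Proposition 5.** *For ARMs and every reward, $H(k)/(2n)\le S(k)\le2vH(k)$.*

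In the worst case, the best use of an ARM is to enumerate prefixes until the reward is determined to within $\Delta$, and then use rejection sampling. For a binary reward, $H(k)=\max\{1,\min\{U_r(0),Be^{-k}\}\}$.

### 5.3 Scaling for DLMs

DLMs also gain on rewards that give partial credit. A *checklist reward* has the form $r(x)=\mathbb P_{z\sim\mathcal D}(x\in z)$ for a distribution $\mathcal D$ over states. It is the weighted fraction of prescribed patterns that $x$ satisfies. The simplest example is the *matching reward*, the fraction of positions at which $x$ agrees with a fixed string. For $0\le\kappa<1$, define

$$c(\kappa)=\max_{0<\phi\le1}\ \phi\log\frac1{\kappa+\phi\log(e/\phi)},\qquad c(0)\approx0.1303 .$$

**Theorem 2.** *Let $t=1/\lambda\ge1$, fix $\kappa\in[0,1)$, and put $k=\kappa t$, so that the allowed regret is $\kappa$.*

1. *For DLMs, every checklist reward has $S(k)=O(t^2n\log v)\,e^{c(\kappa)t}$.*
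2. *Suppose $t/n\to0$ and $t/\log(nv)\to\infty$. For the matching reward,*

$$\log S(k)=\begin{cases}(c(\kappa)+o(1))\,t&\text{for DLMs},\\(1-\kappa+o(1))\,t&\text{for ARMs}.\end{cases}$$

Table 1 collects some consequences. Its first row is the self-consistency reward of ETS, once the consensus answer is fixed and has a fixed location.

**Table 1.** The complexity $S(0)$ up to factors polynomial in $n$ and $v$, with $B=e^{1/\lambda}$.

| Reward | ARM | DLM |
|---|---|---|
| Last $\ell$ tokens equal a given answer | $\min\{B,v^{n-\ell}\}$ | $1$ |
| A given token occurs | $\min\{B,(v-1)^n\}$ | $1$ |
| A given token never occurs, $\lambda\to0$ | $(v-1)^n$ | $(v-1)^n$ |
| Matching reward, as in Theorem 2 | $B^{1-o(1)}$ | $B^{0.1303\ldots+o(1)}$ |

## 6 Adapting to the Reference Model

A particular model may be much easier than the worst one. Define

$$S_p=\min\{s:\ \text{some $s$-term }g\ge w\text{ has }p(g)\le s\,p(w)\}.$$

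Proposition 3 with $F=w$ gives a lower bound for each individual $p$. A sampler with total variation error at most $1/3$ on all instances needs $S_p/\Gamma_0$ queries on some $\eta$-accurate network for $p$. Conversely, $O(nS_p)$ queries suffice if the envelope is given. The next theorem determines the cost when it must be found.

**Theorem 3.** *Consider DLMs with $0<\eta\le1/(20n)$, and the task of achieving total variation error at most $1/3$ on all instances with $S_p\le s$.*

1. *For every reward and every $s\ge2$, it suffices to make $O(s^4n^3\log^2v)\,e^{2\sqrt{n\log s}}$ queries.*
2. *Let $v=2$, let $n$ be large, and let $n^3\le s\le e^{n/100}$. There are a binary reward and a value of $\lambda$ for which $\eta\,e^{\Omega(\sqrt{n\log s})}$ queries are necessary.*

A polynomial-size envelope for the given DLM can therefore always be exploited at subexponential cost, but not always at polynomial cost.

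## 7 Conclusion

We showed that the minimax cost of training-free RL alignment equals the envelope complexity of the reward, up to polynomial factors. This gives an optimal sampler, explicit scaling laws, and exponential separations between ARMs and DLMs. The results concern queries, and finding a good envelope may itself be computationally hard. The DLM upper bounds also require logits that are close to one joint law at every state. A substantially better guarantee must use more information about the reference model, such as a process reward model, a structural assumption, or the exact cancellations of Remark 3.

## Appendix A Proofs

### A.1 Proof of the Sampling Guarantee (Proposition 2)

A restart reveals a value $w(x)\ne F(x)$. At most half of the consistent members of $\mathcal W$ take this value, because $F(x)$ is at least as frequent. So there are at most $L$ passes. Each pass uses at most $s$ queries for $T$, $sn$ for the values $\hat p(z_j)$, and $(N+1)(n+1)$ for the proposals. This proves the query bound.

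Condition on a pass that reaches line 3 and on its certificate. Then $g\ge w$. Define

$$\tilde p(x)=\frac1{g(x)}\sum_jc_j\,\hat p(z_j)\,\hat p(x\mid z_j),\qquad G=\sum_jc_j\,\hat p(z_j),\qquad\tilde Z=\tilde p(w).$$

By (1), $\tilde p/p\in[e^{-n\eta},e^{n\eta}]$, so $\tilde p/\tilde Z\le e^{2n\eta}p/Z$. A proposal has law $\tilde pg/G$ and is accepted with probability $a=\tilde Z/G$.

Given that line 4 returns, its output has law $\tilde pw/\tilde Z\le e^{2n\eta}p^\star$. Returning in different passes are disjoint events. Line 4 therefore contributes at most $e^{2n\eta}p^\star(x)$ to $q(x)$ in total.

Line 5 can return $x$ only if $F(x)=w(x)$. It then does so with conditional probability

$$(1-a)^N\frac{\tilde p(x)g(x)}G=a(1-a)^N\frac{\tilde p(x)g(x)}{\tilde Z}\le\frac{e^{2n\eta}}{eN}\,\frac{p(x)g(x)}Z .$$

Average over the certificate, using $\mathbb Eg(x)\le2\rho(s)F(x)=2\rho(s)w(x)$. Each pass contributes at most $e^{2n\eta}\rho(s)p^\star(x)/N$ through line 5. Summing over the passes completes the proof. ∎

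### A.2 Proof of Envelope Extraction (Proposition 3)

Put $R=e^{k+2}$ and $\delta=1/(k+2)$. On every instance and for every set $E$,

$$p^\star(E)\le1/R\quad\Longrightarrow\quad q(E)\le1-\delta.\tag{5}$$

Under the regret assumption, this follows from the data processing bound $k\ge q(E)\log R-\log2$. Under the total variation assumption, it follows from $e^{-2}+1/3<1/2$. We may assume that the sampler never repeats a query.

**Random networks.** For a positive measure $\mu$, define logits

$$\ell_\mu(z,i,a)=\log\mu(z^{i\to a})+\xi_{z,i,a},$$

where the $\xi_{z,i,a}$ are independent and uniform on $[0,\eta]$. Let $\pi_i(a\mid z)\propto e^{\ell_\mu(z,i,a)}$. Every realization is $\eta$-accurate for $\mu/\mu(\mathcal X)$. Hence (5) also holds after averaging over the noise.

**The null run.** Run the sampler with logits $\ell_p$ and reward oracle $F$. Let $T_0$ consist of its reward queries and its output $\hat x$. Let $\mathcal C$ list all children of the states it calls, with multiplicity, followed by the complete state $\hat x$. Both have at most $Qnv+1$ entries. Define

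$$g_0=\tau\sum_{z\in\mathcal C}\frac{\mathbf 1_z}{p(z)},\qquad\tau=\frac{2R\,p(F)}{\delta\eta}.$$

Then $p(g_0)\le\tau(Qnv+1)$. For $w\in\mathcal W$ and $x\in\mathcal X$, let $\mathcal B_{w,x}$ be the event that $w=F$ on $T_0$ and $g_0(x)<w(x)$. We claim that

$$\mathbb P_{\rm null}(\mathcal B_{w,x})\le1-\delta/2.\tag{6}$$

**The planted run.** Fix $w$ and $x$. Let $\alpha=R\,p(F)/w(x)$ and $\mu=p+\alpha\mathbf 1_x$. Run the sampler with logits $\ell_\mu$ and reward oracle $w$. Define $T_0$, $\mathcal C$, $g_0$ and $\mathcal B_{w,x}$ from this run by the same formulas, still using $p$ in $g_0$.

Let $E=\{y\ne x:w(y)=F(y)\}$. Its mass under the planted target is at most $p(F)/(\alpha w(x))=1/R$.

On $\mathcal B_{w,x}$ the output lies in $E$. Indeed, $\hat x\in T_0$ gives $w(\hat x)=F(\hat x)$. If also $\hat x=x$, then $g_0(x)\ge\tau/p(x)\ge F(x)=w(x)$, which the event excludes. So (5) gives

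$$\mathbb P_{\rm planted}(\mathcal B_{w,x})\le1-\delta.$$

**Coupling the runs.** Modify the sampler so that it aborts just before any of the following:

- a reward query at a point where $w\ne F$;
- a network call whose children would raise the running value of $g_0(x)$ to $w(x)$ or more;
- a query beyond the $Q$-th.

Run the modified sampler in both settings with the same internal randomness. While the transcripts agree, the reward answers agree. A network call reveals fresh independent logits. The two laws of the logit of a child $z$ are uniform on intervals of length $\eta$, shifted by $\log(1+\alpha\mathbf 1_z(x)/p(z))$. They can be coupled to differ with probability at most

$$\frac{\alpha\mathbf 1_z(x)}{\eta\,p(z)}=\frac\delta2\cdot\frac{\tau\mathbf 1_z(x)}{p(z)\,w(x)}.$$

By the second abort rule, these bounds sum to at most $\delta/2$ along every transcript. The runs therefore separate with probability at most $\delta/2$.

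A null run in $\mathcal B_{w,x}$ never aborts. If the runs do not separate, the planted run is then in $\mathcal B_{w,x}$ as well. This proves (6).

**The certificate.** Take $m=\lfloor2\Lambda/\delta\rfloor+1\le4\Lambda/\delta$ independent null runs. Since $e^\Lambda(1-\delta/2)^m<1$, there is an outcome in which, for every pair $(w,x)$, the event $\mathcal B_{w,x}$ fails in at least one run. Let $T$ be the union of the sets $T_0$, and let $g$ be the sum of the functions $g_0$.

If $w=F$ on $T$, then for every $x$ some run has $g_0(x)\ge w(x)$. So $(T,g)$ is a certificate of size $s_0=m(Qnv+1)\le8\Lambda Qnv/\delta$. Moreover,

$$p(g)\le\tau s_0\le s_1e^kp(F),\qquad s_1=\left\lceil\frac{15(k+2)}\eta\right\rceil s_0 .$$

The integer $s_1$ satisfies $s_0\le s_1\le\Gamma_kQ$, which proves the proposition. ∎

### A.3 Proof of the Scaling Law (Theorem 1)

**Upper bound.** Let $b=\min\{k,1\}$, $s=S(k)$ and $N=\lceil6Ls/b\rceil$. Proposition 2 gives

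$$q\le e^{b/2}(1+be^k/6)\,p^\star\le e^kp^\star,$$

because $e^{-b/2}-e^{-k}\ge e^{-b/2}-e^{-b}\ge b/6$. So the regret is at most $\lambda k$. The number of queries is at most $L(n+1)(s+N+1)\le18nL^2s/b$.

The inequality $q\le e^kp^\star$ also bounds the total variation error by $1-e^{-k}\le k$. Taking $k=\epsilon$ and using $S(\epsilon)\le S(0)$ gives the second upper bound.

**Lower bound.** Take a sampler with budget $Q$, and put $k=0$ in the total variation case. Extend it to arbitrary oracle answers by letting it stop with an arbitrary output when its budget is exhausted or its behavior is undefined. Fix $F$ and let $s=\lfloor\Gamma_kQ\rfloor$. Proposition 3 now applies to every full-support $p$.

Let $K\subseteq\mathbb R^{\mathcal X}$ be the convex hull of the functions $g/F$, over all certificates of size $s$ for $F$. Suppose that $K$ is disjoint from the orthant $\{u:u\le2se^k\}$. A separating functional is bounded above on this orthant, so its coefficients are nonnegative. After normalization, it is a probability vector $\nu$ with $\nu(g/F)\ge2se^k$ for every certificate.

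Let $\nu'=\frac34\nu+\frac14\mathrm{Unif}(\mathcal X)$ and $p\propto\nu'/F$. This law has full support, and every certificate satisfies

$$p(g)/p(F)=\nu'(g/F)\ge\tfrac32se^k.$$

This contradicts Proposition 3. Hence some random certificate has $\mathbb Eg\le2se^kF$. Since $F$ was arbitrary, $\rho(s)\le2se^k$. By (4), $S(k)\le2s\le2\Gamma_kQ$. ∎

### A.4 Proof for Verifiable Rewards (Proposition 4)

If $A=z_1\cup\dots\cup z_m$, then $g=1+B\sum_j\mathbf 1_{z_j}$ has $m+1$ terms and satisfies $w\le g\le(m+1)w$. This gives the upper bound.

For the lower bound, let $s=S(k)$. Taking $g=w$ shows that $s\le v^n$. Choose a random $s$-term $g\ge w$ with $\mathbb Eg\le2se^kw$. Some realization has

$$\sum_{y\notin A}g(y)\le2se^kv^n<B/s.$$

Its terms with coefficient at least $B/s$ therefore lie inside $A$. These terms cover $A$, because $g\ge B$ there. Hence $\operatorname{cov}(A)\le s$. ∎

### A.5 Proof for ARMs (Proposition 5)

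Call a prefix *undecided* if the reward varies by more than $\Delta$ on it.

**Upper bound.** Assign to each response its shortest prefix that is not undecided. These prefixes partition $\mathcal X$, and there are at most $\max\{1,vU_r(\Delta)\}$ of them. Give each the coefficient $\max_zw$. The resulting $g$ satisfies $w\le g\le e^{\Delta/\lambda}w$. Thus $S(k)\le\lceil v\max\{1,U_r(\Delta),e^{\Delta/\lambda-k}\}\rceil$ for every $\Delta$, which gives $S(k)\le2vH(k)$.

**Lower bound.** Let $s=S(k)$ and $\Delta=\lambda\log(2se^k)$, so that $e^{\Delta/\lambda-k}=2s$. It suffices to show that $U_r(\Delta)<2ns$.

Suppose otherwise. Undecided prefixes have length below $n$, so at least $2s$ of them have no undecided proper extension. These are pairwise disjoint. A term $\mathbf 1_z$ is nonconstant on a prefix $h$ only if $z\subsetneq h$. So any $s$-term function is constant on at least half of them.

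Given a random $s$-term $g\ge w$, some undecided $h$ therefore has $g$ constant on it with probability at least $1/2$. At a point $y$ minimizing $w$ on $h$,

$$\frac{\mathbb Eg(y)}{w(y)}\ge\frac{\max_hw}{2\min_hw}>\frac{e^{\Delta/\lambda}}2=se^k.$$

There are finitely many prefixes, so $\rho(s)>se^k$. This contradicts $s=S(k)$. ∎

### A.6 Proof for Checklist Rewards (Theorem 2)

Write $c=c(\kappa)$. The function that defines $c$ is continuous, is positive for small $\phi$, and tends to $0$ as $\phi\to0$. So its maximum is attained and is positive.

**Upper bound for DLMs.** Start with the constant term $e^{k+1}$. It dominates $w$ wherever $r\le\kappa+1/t$.

For each level $\theta\in\{\kappa+1/t,\kappa+2/t,\dots\}$ with $\theta\le1$, let $\phi\in(0,1]$ solve $\phi\log(e/\phi)=\theta-\kappa$, and put $a=\lceil\phi t\rceil$. Add $\lceil\theta^{-a}\log(2v^n)\rceil$ independent terms. Each has coefficient $e^{t\theta+1}$ and is the intersection of $a$ independent draws from $\mathcal D$. Such an intersection is a state or is empty, and it contains $x$ with probability $r(x)^a$.

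There are at most $t$ levels, and $\theta^{-a}\le t\,\theta^{-\phi t}\le te^{ct}$. So the total number of terms is $s=O(t^2n\log v)\,e^{ct}$.

A response with $r(x)\in[\theta,\theta+1/t]$ is missed by all terms of level $\theta$ with probability at most $1/(2v^n)$. Hence $g\ge w$ with probability at least $1/2$.

At a response $y$ with $u=r(y)$, one term of level $\theta$ contributes to $\mathbb Eg(y)/w(y)$ the amount

$$e^{t\theta+1}u^ae^{-tu}\le e^{t\theta+1}\max_{0\le u\le1}u^{\phi t}e^{-tu}=e^{t\theta+1-t\phi\log(e/\phi)}=e^{k+1}.$$

The constant term also contributes at most $e^{k+1}$. Conditioning on $g\ge w$ at most doubles the expectation. So $\rho(s)\le2e\cdot se^k$, and (4) gives $S(k)\le6s$.

**Lower bound for DLMs.** Let $r$ be the matching reward and let $t\le n$. Let $\phi$ attain $c$, and put $\theta=\kappa+\phi\log(e/\phi)$. Then $\phi\le\theta<1$ and $c=\phi\log(1/\theta)$. Let $s=S(k)$. We may assume $4s\le e^{ct}$.

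Let $\nu_u$ be the product law under which each position matches with probability $u$, and is otherwise uniform on the other tokens. Then

$$\nu_\phi(w)=\big(1+\phi(e^{t/n}-1)\big)^n\le e^{\phi t+t^2/n}.$$

So some $s$-term $g\ge w$ has $\nu_\phi(g)\le2s\,e^{k+\phi t+t^2/n}$.

Delete the terms with $\nu_\theta(z)<1/(4s)$, and call the remainder $g'$. The deleted terms cover $\nu_\theta$-mass at most $1/4$. By Chebyshev's inequality, $r\ge\theta-1/\sqrt n$ with $\nu_\theta$-probability at least $3/4$. Hence

$$\nu_\theta(g')\ge\tfrac12e^{t\theta-t/\sqrt n}.$$

Suppose a remaining state fixes $a$ matching and $b$ nonmatching tokens. Then $\theta^a\ge\nu_\theta(z)\ge1/(4s)\ge\theta^{\phi t}$, so $a\le\phi t$. Consequently,

$$\frac{\nu_\phi(z)}{\nu_\theta(z)}=\left(\frac\phi\theta\right)^a\left(\frac{1-\phi}{1-\theta}\right)^b\ge\left(\frac\phi\theta\right)^{\phi t}.$$

Thus $\nu_\phi(g)\ge(\phi/\theta)^{\phi t}\nu_\theta(g')$. Combining these bounds with the identity $\theta-\kappa-\phi+\phi\log(\phi/\theta)=c$ gives

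$$4s\ge\exp\!\big(ct-t^2/n-t/\sqrt n\big)=e^{(c-o(1))t}.$$

**ARMs.** On a prefix of length $d$, the matching reward varies by $1-d/n$. Take $d=\lceil2t\rceil$, which is eventually below $n$. If $\Delta<1-d/n$, then $U_r(\Delta)\ge2^d\ge e^t$. Otherwise $e^{\Delta t-k}\ge e^{(1-\kappa-d/n)t}$. The choice $\Delta=1$ gives $H(k)\le e^{(1-\kappa)t}$. So $\log H(k)=(1-\kappa+o(1))t$, and Proposition 5 completes the proof. ∎

### A.7 Proof of the Price of Adaptation (Theorem 3)

**Upper bound.** Let $\sum_ic_i\mathbf 1_{z_i}$ witness $S_p\le s$. The sampler does not know it. For every $x$,

$$w(x)\min_{i:\,x\in z_i}p(z_i)\le\sum_{i:\,x\in z_i}c_i\,p(z_i)\le sZ.$$

So the sets $A_i=\{x\in z_i:w(x)p(z_i)\le sZ\}$ cover $\mathcal X$.

The *hull* of some responses is the state that masks exactly the positions where they disagree. Put $j=\lceil\sqrt{n/\log s}\rceil$ and $\gamma=2^{-(n+1)/j}/s$. The sampler keeps a set $U$, initially $\mathcal X$, and a list $\mathcal C$, initially containing the fully masked state. Write

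$$\tau(x)=w(x)\min\{\hat p(h):\ h\in\mathcal C,\ x\in h\}.$$

While $U$ is nonempty, it repeats two steps.

1. Add to $\mathcal C$ a total of $\lceil2s^{j+1}\log(10v^n)\rceil$ independent hulls, each of $j+1$ independent uniform points of $U$. Compute $\hat p$ for each hull.
2. Remove from $U$ the $\lceil\gamma|U|\rceil$ points with the smallest $\tau$.

There are at most $\min\{v^n,\,1+n\log v/\gamma\}$ rounds.

In a given round, some $U'=U\cap A_i$ has $|U'|\ge|U|/s$. The points $x_0,\dots,x_j$ of one hull all lie in $U'$ with probability at least $s^{-(j+1)}$. In that case the hull lies inside $z_i$.

Condition on this event and on $x_0$. There are $2^n$ states containing $x_0$. A state that holds less than a $2^{-(n+1)/j}$ fraction of $U'$ contains all of $x_1,\dots,x_j$ with probability below $2^{-(n+1)}$. So with conditional probability at least $1/2$, the hull contains at least $\gamma|U|$ points of $U'$. By (1), each of these points then has $\tau(x)\le2w(x)p(z_i)\le2sZ$.

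A round thus removes only points with $\tau\le2sZ$, except with probability at most $1/(10v^n)$. The values of $\tau$ never increase. So with probability at least $0.9$, the final value $\bar\tau=\max_x\tau(x)$ is at most $2sZ$.

Now set $g=\bar\tau\sum_{h\in\mathcal C}\mathbf 1_h/\hat p(h)$, which always satisfies $g\ge w$. Run lines 3 and 4 of Algorithm 1 with $N=10s|\mathcal C|$, and return an arbitrary response if nothing is accepted.

In the notation of Appendix A.1, $G=\bar\tau|\mathcal C|$ and $\tilde Z\ge Z/2$. If $\bar\tau\le2sZ$, each trial succeeds with probability at least $1/(4s|\mathcal C|)$, so all trials fail with probability below $0.1$. An accepted output has law at most $e^{0.1}p^\star$. The total variation error is therefore at most $0.2+(e^{0.1}-1)<1/3$. The number of queries is

$$O(ns|\mathcal C|)=O\big(n^3\log^2v\cdot s^{j+3}\,2^{(n+1)/j}\big)=O(s^4n^3\log^2v)\,e^{2\sqrt{n\log s}}.$$

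**Lower bound.** Put

$$d=\lceil\sqrt{n\log s}\rceil\le n/8,\qquad m=\lfloor(s-1)/2\rfloor\ge n^2,\qquad\epsilon=2^{-n}/20.$$

Let $A=\{x:|x|=d\}$ and $Y=\{y:|y|>n/2\}$. Take $r=\mathbf 1_A$, and choose $\lambda$ so that $B=\epsilon^{-2}$.

Draw independent states $z_1,\dots,z_m$. In each, every position is independently masked with probability $(n/m)^{1/d}$, and is otherwise fixed to $0$. Let $W=\bigcup_iz_i$. A point of $A$ lies in each $z_i$ with probability $n/m$, so $A\subseteq W$ with probability at least $1-(2/e)^n$. A point of $Y$ lies in $W$ with probability at most

$$m(n/m)^{n/(2d)}\le m^{1-n/(4d)}\le m^{-n/(8d)}=:\zeta.$$

Draw $x^*$ uniformly from $A$, independently of $W$. Define the measures

$$\mu_0=\mathbf 1_Y+\epsilon^2,\qquad\mu=\mathbf 1_{Y\setminus W}+\epsilon\mathbf 1_{x^*}+\epsilon^2,$$

and let $p\propto\mu$. We have $\mu(x^*)w(x^*)\ge1/\epsilon$, while all other points together contribute at most $2^{n+1}=0.1/\epsilon$ to $\mu(w)$. So $p^\star(x^*)\ge0.9$.

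Also $\mu(z_i)\le2\epsilon$ for every $i$. If $A\subseteq W$, then $g=1+B\sum_i\mathbf 1_{z_i}$ satisfies $g\ge w$ and $\mu(g)\le(2m+1)/\epsilon\le s\,\mu(w)$. In that case $S_p\le s$. For large $n$, a correct sampler therefore outputs $x^*$ with overall probability at least $1/2$.

Call a state *visible* if $|\log\mu(z)-\log\mu_0(z)|>\eta/2$. Give a child $z$ the logit $\log\mu(z)$ if it is visible, and $\log\mu_0(z)$ otherwise. This network is $\eta$-accurate for $p$. For a fixed state $z$, there are two cases.

- If $z\cap Y=\emptyset$, then at most $n/2$ positions of $z$ are not fixed to $0$. The state is visible only if $x^*\in z$, which has probability at most $2^{-d}$.
- If $z\cap Y\ne\emptyset$, then $\mu_0(z)\ge1$, and $\mathbb E|\mu(z)/\mu_0(z)-1|\le\zeta+\epsilon$. Visibility requires this relative difference to exceed $\eta/4$. By Markov's inequality, it has probability at most $4(\zeta+\epsilon)/\eta$.

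Run a $Q$-query sampler with the logits $\log\mu_0$. This run is independent of $(W,x^*)$. It inspects at most $2nQ$ children and outputs $x^*$ with probability at most $1/|A|\le2^{-d}$. With the same internal randomness, the true run is identical unless one of these children is visible. Hence

$$\frac12\le2^{-d}+2nQ\left(2^{-d}+\frac{4(\zeta+\epsilon)}\eta\right).$$

Each of $2^{-d}$, $\zeta$ and $\epsilon$ is $e^{-\Omega(\sqrt{n\log s})}$. It follows that $Q\ge\eta\,e^{\Omega(\sqrt{n\log s})}$. ∎
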